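# The Exact Leading Constant for Adversarial MDPs with Unknown Transition, Using One Loss per Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic layered Markov decision processes in which the transition function is unknown and an adaptive adversary picks the losses. For horizon $L$, state space $X$, action space $A$ and a polynomially large number $T$ of episodes, we give an efficient algorithm whose regret at confidence $1-\delta$ has leading term
$$L\sqrt{\tfrac12|X|(|A|-1)\,T\ln(1/\delta)}.$$
We prove a lower bound with the same term, constant included, for long horizons, large state spaces and small $\delta$. The lower bound holds for a fixed and known loss function, while the algorithm reads only one adversarial loss value per episode. The proof has two main ingredients: a loss estimator whose model error telescopes, and a reachability-weighted variance bonus that pays for the confidence level only once.

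## 1 Introduction

In episodic reinforcement learning, a learner repeatedly crosses a Markov decision process (MDP) whose transition function she does not know. Under bandit feedback she sees only the losses along her own trajectory. Following Even-Dar et al. (2009), we let an adversary change the losses between episodes, and we measure regret against the best fixed policy.

For $|X|$ states, $|A|$ actions, horizon $L$ and $T$ episodes, Jin et al. (2020a) proved the high-probability bound $O\big(L|X|\sqrt{|A|T\ln(T|X||A|/\delta)}\big)$ against adaptive adversaries. The extra factor $\sqrt{|X|}$ was recently removed for oblivious adversaries. The best high-probability bound we know is $O\big(L\sqrt{|X||A|T}\ln^2(T|X||A|/\delta)\big)$ plus a lower-order term (Li and Tsuchiya, 2026). Zhang (2026) obtains $\tilde O(L\sqrt{|X||A|T})$ in expectation. These results fix the polynomial order. They leave open whether adversarial losses and bandit feedback cost a logarithmic factor, a constant factor, or nothing.

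We show that at high confidence they cost nothing to first order. Once $T$ is polynomially large, our algorithm guarantees, with probability at least $1-\delta$,
$$R_T\le L\sqrt{\tfrac12|X|(|A|-1)T\ln\tfrac1\delta}+O\Big(\sqrt{L|X||A|T\ln\tfrac1\delta}+L\sqrt{|X||A|T\,\ln L\,\ln(|X||A|)}\Big).\tag{1}$$
This improves the earlier theorems in three ways.

- **The leading constant is exact.** The first term dominates when $L$ is large and $\ln(1/\delta)\gg\ln L\,\ln(|X||A|)$. If also $\ln|X|\ll L\ll|X|$, no algorithm has a smaller leading term, even for a fixed and known loss function (Corollary 5).
- **One loss per episode suffices.** Bandit feedback reveals $L$ losses per episode. We use one, and it may be rounded to a single bit. Up to logarithms, this many observations are needed for regret of order $L\sqrt{|X||A|T}$ (Proposition 6).
- **The adversary may be adaptive**, and the bound has no factor $\ln T$.

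The algorithm runs Online Mirror Descent (OMD) over the occupancy measures of a confidence set, as in Rosenberg and Mansour (2019) and Jin et al. (2020a). We correct the transition model with freshly observed temporal-difference errors, an idea due to Li and Tsuchiya (2026) and Zhang (2026). Confidence intervals of fixed relative width, with barriers on their endpoints, appear in the former paper. Feeding OMD an advantage function appears in the latter, and goes back to the loss shifting of Jin et al. (2021).

Our first new ingredient is the treatment of the losses. We keep the last observed loss $m_t$ of each state-action pair as a prediction, as Wei and Luo (2018) do for bandits. We add an importance-weighted correction proportional to $m_{t+1}-m_t$. The importance weight is slightly wrong, because the transition is unknown. However, the resulting error is a sum of increments of a bounded sequence against slowly changing coefficients. Summation by parts controls it on every sample path, however the losses were chosen.

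The second ingredient is a bonus in the style of Exp3.P (Auer et al., 2002). It weights the variance of each pair by the largest probability with which the pair can be reached. One joint deviation inequality then charges $\ln(1/\delta)$ once for all pairs, and a total-variance argument shows that one action per state is free. These two facts give the constant in (1).

Each episode requires dynamic programming and at most two convex programs of polynomial size, which we treat as solved exactly. Our threshold on $T$ is larger than that of Li and Tsuchiya (2026), and we claim no improvement below it.

### 1.1 Related Work

**Stochastic losses.** The minimax order is $L\sqrt{|X||A|T}$ up to logarithms. Azar et al. (2017) obtain an upper bound through the law of total variance, and Jin et al. (2018) and Domingues et al. (2021) give lower bounds. Our hard instances adapt the trees of the last paper. Gerchinovitz and Lattimore (2016) showed that a factor $\sqrt{\ln(1/\delta)}$ is necessary for bandits.

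**Adversarial losses.** We group the results by what the learner knows and sees.

*Known transition.* Zimin and Neu (2013) obtain $\tilde O(\sqrt{L|X||A|T})$ under bandit feedback.

*Unknown transition and full information.* Rosenberg and Mansour (2019) obtain $\tilde O(L|X|\sqrt{|A|T})$. Tiapkin et al. (2025) and Schlisselberg et al. (2026) reach $\sqrt{|X||A|T}$ with horizon factors $L^3$ and $L^{3/2}$.

*Unknown transition and bandit feedback.* Besides the works above, Kulkarni et al. (2026) were the first to reach $\sqrt{|X||A|T}$, with a factor $L^{5/2}$. Levy et al. (2026) obtain the factor $L^{7/4}$ with no additive term. These two papers and Li and Tsuchiya (2026) estimate inverse visit probabilities from waiting times or visit counts. Our telescoping argument serves the same purpose.

**Less than bandit feedback.** Querying few losses is the subject of label-efficient prediction (Cesa-Bianchi et al., 2005). If the one number revealed per episode is the *total* loss, the regret is $\Omega(L^{3/2}\sqrt{|X||A|T})$ (Lancewicki and Mansour, 2025). By (1), the loss of one random step is more useful in the worst case.

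## 2 Problem Formulation

We use the model of Jin et al. (2020a). The state space is a disjoint union of layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $k(x)$ is the layer of $x$. The unknown transition function $P(\cdot|x,a)$ is supported on $X_{k(x)+1}$. We assume $L\ge2$ and $|A|\ge2$.

> **Protocol 1.** In episode $t=1,\dots,T$:
> 1. The adversary picks $\ell_t:X\times A\to[0,1]$, knowing $P$, the algorithm and all earlier episodes.
> 2. The learner picks a policy $\pi_t$, follows it from $x_0$, and observes the states she visits.
> 3. She draws $k_t$ uniformly from $\{0,\dots,L-1\}$ and observes $y_t\in[0,1]$ with conditional mean $\ell_t(x_{k_t},a_{k_t})$.

Bandit feedback can simulate step 3, so our upper bound applies to it. A Bernoulli $y_t$ gives one-bit feedback.

**Notation.** A *pair* is $v=(x,a)$ with $x\ne x_L$. Functions of states are also read as functions of pairs, and $PV(v)=\sum_{x'}P(x'|v)V(x')$. Operations on vectors are coordinatewise, and inner products run over pairs. We write $\mathbb E_t$ for expectation given $\ell_t$ and everything before episode $t$. We set
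$$n=|X||A|,\qquad\Lambda=\ln(1/\delta),\qquad\iota=2\ln(nT/\delta).$$
Note that $L\le|X|\le n/2$. The notation $O(\cdot)$ hides only absolute constants.

### 2.1 Occupancy Measures

Let $q^{P,\pi}(v,x')$ be the probability that $\pi$ visits $v$ and then $x'$ under $P$. Its marginals are $q^{P,\pi}(v)$ and $q^{P,\pi}(x)$. With $q_t=q^{P,\pi_t}$, the regret is
$$R_T=\max_\pi\sum_t\langle q_t-q^{P,\pi},\ell_t\rangle.$$

The occupancy measures of all transitions and policies form a polytope $\Omega$. Every positive $w\in\Omega$ equals $q^{P^w,\pi^w}$, where $P^w(x'|v)=w(v,x')/w(v)$ and $\pi^w(a|x)=w(x,a)/w(x)$ (Rosenberg and Mansour, 2019). If $V(x_L)=0$, telescoping along a trajectory gives
$$\langle q^{P,\pi},PV-V\rangle=-V(x_0).\tag{2}$$

The *reachability* of $x$ is $\rho(x)=\max_\pi q^{P,\pi}(x)$; see Xie et al. (2023) for its role in exploration. Taking the best policy for $x'\neq x_0$ shows that
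$$\rho(x')\le\sum_v\rho(v)P(x'|v).\tag{3}$$
Our bound depends on $P$ through
$$\Sigma(P)=(|A|-1)\sum_x\rho(x)(L-k(x))^2\le(|A|-1)|X|L^2.$$

## 3 Algorithm

Algorithm 1 combines confidence sets, OMD, loss estimators and bonuses, which we describe in turn. Its parameters are
$$\lambda=\sqrt{\frac{L\ln n+\Lambda}{LnT}},\qquad\gamma=3L\lambda,\qquad\eta=\frac1L\sqrt{\frac nT},\qquad\varepsilon=\frac1{200Ln^4\iota^2}.\tag{4}$$
The analysis also uses $\theta=\gamma/(L\varepsilon)$. Throughout we assume that $\delta\le1/8$ and, for a large absolute constant $C$,
$$T\ge CL^4n^{13}\iota^8.\tag{5}$$
Then $\gamma$, $\theta$ and $\lambda L^2$ are at most $1/100$.

### 3.1 Confidence Sets

The algorithm starts with a warm-up in the manner of reward-free exploration (Jin et al., 2020b). For each pair $v$, it runs UC-O-REPS (Rosenberg and Mansour, 2019) for $K=\lceil C_0L^4n^2\iota\rceil$ episodes, where $C_0$ is an absolute constant. This run uses an artificial loss equal to $0$ at $v$ and $1$ elsewhere. Let $f(v)$ be the fraction of these $K$ episodes that visit $v$, and set
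$$\hat\rho(v)=\min\{1,f(v)+1/(2L)\}.$$
From now on, $t$ indexes the at most $T$ episodes after the warm-up.

These episodes are divided into epochs. When an epoch starts, let $N(v)$ be the larger of $1$ and the number of visits to $v$ so far, warm-up included. Let $\bar P$ be the empirical transition function, arbitrary on unvisited pairs. The epoch ends once some pair $v$ has been visited $N(v)$ times during it, or at the last episode. Define
$$\alpha(v)=\min\Big\{2,\frac{48L\iota}{\varepsilon N(v)}\Big\},\qquad\Delta(x'|v)=\frac\varepsilon{2L}\bar P(x'|v)+\alpha(v),\qquad\tau(v)=L\min\Big\{1,2\sqrt{\frac{|X|\iota}{N(v)}}\Big\}.$$
The confidence set consists of the transition functions within $\Delta$ of $\bar P$ in every entry. These symbols always refer to the current epoch.

Let $P^\circ$ be the mixture of $P$ with the uniform distribution on the next layer, with weight $1/T$ on the latter. Appendix A proves the next two lemmas.

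**Lemma 1.** With probability at least $1-\delta$, we have $\min\{1,\rho+1/T\}\le\hat\rho\le\rho+1/L$, and $\rho\tau\le1$ in every epoch.

**Lemma 2.** With probability at least $1-\delta$, in every epoch:

- (a) $|P-\bar P|\le\kappa P+2\iota/(\kappa N)$ for all $\kappa\in(0,1]$.
- (b) Both $P$ and $P^\circ$ are within $\Delta/2$ of $\bar P$.
- (c) The total variation distance between $P(\cdot|v)$ and $\bar P(\cdot|v)$ is at most $\tau(v)/L$.

### 3.2 Online Mirror Descent

The occupancy measures of the confidence set are the points of $\Omega$ at which the linear forms
$$w(v,x')\qquad\text{and}\qquad\Delta(x'|v)w(v)\pm\big(w(v,x')-\bar P(x'|v)w(v)\big)$$
are nonnegative. Let $\mathcal C$ be this collection of at most $2n^2$ forms. Our regularizer is $\Psi=\psi+\phi$, where
$$\psi(w)=-\sum_v\Big[nw(v)\ln\Big(1+\frac1{nw(v)}\Big)+\ln\big(1+nw(v)\big)\Big],\qquad\phi(w)=-\frac1{(n\iota)^2}\sum_{h\in\mathcal C}\ln h(w).$$
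The second derivative of $\psi$ in $w(v)$ is $1/\big(w(v)(w(v)+1/n)\big)$. So $\psi$ acts like entropy below $1/n$ and like a log-barrier above it. By Jensen's inequality, $-n(1+\ln(1+L))\le\psi\le0$ on $\Omega$.

Write $D$ for Bregman divergence. We start from $w_1=\arg\min\Psi$, and after episode $t$ we compute
$$\tilde w_t=\arg\min_w\ \eta\langle w,g_t\rangle+D_\Psi(w,w_t)\tag{6}$$
for a vector $g_t$ defined below. If the epoch continues, $w_{t+1}=\tilde w_t$. Otherwise we pass to the barrier $\phi^{\rm new}$ of the next epoch:
$$w_{t+1}=\arg\min_w\ D_\psi(w,\tilde w_t)+\phi^{\rm new}(w).\tag{7}$$
Each minimum is over the points of $\Omega$ where the relevant forms are positive. Such points exist: take the uniform policy, and mix $\bar P$ with weight $1/T$ of the uniform transition.

### 3.3 Loss Estimators

Set $m_1=0$. Obtain $m_{t+1}$ from $m_t$ by overwriting the coordinate $(x_{k_t},a_{k_t})$ with $y_t$. The vector $z_t=m_{t+1}-m_t$ has at most one nonzero coordinate, and $\mathbb E_t[Lz_t]=q_t(\ell_t-m_t)$.

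Let $V_t$ be the value function of $\pi_t$ for transition $\bar P$ and loss $m_t$. Define
$$\bar q_t=q^{\bar P,\pi_t},\qquad\hat A_t=m_t+\bar PV_t-V_t,\qquad\bar\sigma_t^2(v)=\operatorname{Var}_{x'\sim\bar P(\cdot|v)}V_t(x'),\qquad\hat\sigma_t^2=\bar\sigma_t^2+L\le L^2.$$
The advantage $\hat A_t$ averages to zero under $\pi_t$ at every state. The law of total variance, applied to the total $m_t$-loss under $(\bar P,\pi_t)$, gives
$$\langle\bar q_t,\hat A_t^2+\bar\sigma_t^2\rangle\le L^2/4.\tag{8}$$

By (2), regret is unchanged if we replace $\ell_t$ by
$$\ell_t+PV_t-V_t=\hat A_t+r_t,\qquad\text{where } r_t=\ell_t-m_t+e_t,\quad e_t=(P-\bar P)V_t.$$
Only $r_t$ is unknown. Let $I_t(v)$ indicate that $v$ is visited in episode $t$ and that $\tau(v)\le1$. With $x'$ the observed successor of $v$, put
$$\xi_t(v)=I_t(v)\big(V_t(x')-\bar PV_t(v)\big),\qquad\omega_t=w_t+\gamma,\qquad\hat r_t=\frac{Lz_t+\xi_t}{\omega_t}.$$
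The shift by $\gamma$ is the implicit exploration of Neu (2015).

### 3.4 Bonuses

Let
$$\hat\Sigma=\Big(1-\frac1{|A|}\Big)\sum_v\hat\rho(v)(L-k(v))^2+8Ln,\qquad\beta=\sqrt{\frac{8\Lambda}{\hat\Sigma T}}.$$
Since $8Ln\le\hat\Sigma\le5L^2n$,
$$\frac1{L\sqrt{nT}}\le\beta\le\lambda.\tag{9}$$

The first bonus covers the noise in $\xi_t$. With $s_t=I_t\hat\sigma_t^2/\omega_t^2$ and $S_t=s_1+\dots+s_t$, it is
$$b^{(1)}_t(v)=\Gamma_v(S_t(v))-\Gamma_v(S_{t-1}(v)),\qquad\Gamma_v(S)=\frac{\beta\hat\rho(v)}2\Big(1+\frac\beta\lambda\Big)S+9\sqrt{(nT+S)\ln n}.$$

The second bonus covers the remaining errors. Let $F_t=\min\{1,2|X|\langle\bar q_t,\alpha\rangle\}$, and let $o_t$ indicate that $t$ is the first or last episode of its epoch. Then
$$b^{(2)}_t=\frac{100(\gamma+F_t)+2Lo_t}{\omega_t}+4\varepsilon\tau+L\,\mathbb I\{\tau>1\}.$$
We write $b_t=b_t^{(1)}+b_t^{(2)}$.

> **Algorithm 1.** Run the warm-up, compute $\hat\rho$ and $\beta$, and initialize $w_1$ and $m_1$. In each remaining episode $t$:
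> 1. Play $\pi_t=\pi^{w_t}$, observe $y_t$, and form $m_{t+1}$.
> 2. Set $g_t=\hat A_t+\hat r_t-b_t$ and compute $\tilde w_t$ by (6).
> 3. If the epoch has ended, refresh $N$ and $\bar P$ and apply (7). Otherwise set $w_{t+1}=\tilde w_t$.

## 4 Analysis

Write $\mathcal E=\sqrt{LnT\Lambda}+L\sqrt{nT\ln L\ln n}$. We will often use that $\Lambda/\lambda\le\lambda LnT=O(\mathcal E)$.

**Theorem 3.** Assume (5). For every $P$ and every adaptive adversary, with probability at least $1-8\delta$, Algorithm 1 satisfies
$$R_T\le\sqrt{\tfrac12\Sigma(P)\,T\ln(1/\delta)}+O(\mathcal E).$$

Running the algorithm with $\delta/8$ changes the bound by $O(\mathcal E)$, which gives (1).

For the lower bound, suppose $|X_k|\ge3$ for $0<k<L$. Put $d_0=1$, $d_k=\min\{|X_k|-2,|A|d_{k-1}\}$, and
$$\Sigma'=\sum_{k=0}^{L-2}(|A|d_k-d_{k+1})(L-1-k)^2.$$

**Theorem 4.** For every $\kappa\in(0,1/3)$ there is a constant $C_\kappa$ with the following property. Suppose $\Sigma'\ge C_\kappa L^2$, $\Lambda\ge C_\kappa$ and $T\ge C_\kappa\Sigma'\Lambda$. Then there is a single loss function, known to the learner and used in every episode, such that every algorithm has some $P$ on which
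$$\Pr\Big[R_T\ge(1-3\kappa)\sqrt{\tfrac12\Sigma'T\ln(1/\delta)}\Big]>\delta.$$

For a class of MDPs, let $\mathfrak R_T(\delta)$ be the infimum of the regret bounds that some algorithm meets with probability $1-\delta$ throughout the class.

**Corollary 5.** Let $|X|/L$, $L/\ln|X|$ and $\Lambda/(\ln L\ln n)$ tend to infinity, with any $|A|\ge2$ and with $T$ satisfying (5). Then
$$\mathfrak R_T(\delta)=(c+o(1))\,L\sqrt{|X|(|A|-1)T\ln(1/\delta)}.$$
Here $c=1/\sqrt2$ for the class of all layered MDPs with these parameters, and $c=1/\sqrt6$ when $X_1,\dots,X_{L-1}$ have equal size. The value is the same under Protocol 1, under bandit feedback, and for a fixed known loss function.

**Proposition 6.** Let $X_1,\dots,X_{L-1}$ have equal size. A learner who knows $P$ but sees at most $M\ge n$ loss values in total has worst-case expected regret $\Omega(LT\sqrt{n/M})$.

Appendix C proves the last three statements. We now prove Theorem 3.

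We work on the events of Lemmas 1 and 2. Whether their conclusions hold for the current epoch is determined before episode $t$. In every martingale argument, we set the increment to zero in episodes where they fail. By Lemma 2(c),
$$|e_t|\le\tau,\qquad\text{and}\qquad\sum_{x'}P(x'|v)\big(V_t(x')-\bar PV_t(v)\big)^2\le\hat\sigma^2_t(v)\quad\text{if }\tau(v)\le1.\tag{10}$$

For a policy $\pi$, let $u=(1-1/T)q^{P,\pi}+q^{P^\circ,\mathrm{unif}}/T$. Lemma 1 gives $u\le\hat\rho$. All bounds below hold simultaneously for every such $u$. Since $|\hat A_t+r_t|\le L$, replacing $q^{P,\pi}$ by $u$ costs at most $2L^2$. The warm-up costs at most $LnK=O(\mathcal E)$.

Let $\xi_t^\circ=\xi_t-I_te_t$, which is centered under $P$. Using $\langle q_t,\hat A_t\rangle=\langle w_t,\hat A_t\rangle=0$, we split the remaining regret as
$$
\begin{aligned}
\sum_t\langle q_t-u,\hat A_t+r_t\rangle={}&\underbrace{\sum_t\big(\langle q_t,r_t\rangle-\langle w_t,\hat r_t\rangle\big)}_{\text{Error}}+\underbrace{\sum_t\langle w_t-u,g_t\rangle}_{\text{Reg}}+\underbrace{\sum_t\langle w_t,b_t\rangle}_{\text{Bonus}}\\
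&+\underbrace{\sum_t\Big\langle u,\frac{\xi^\circ_t}{\omega_t}-b_t^{(1)}\Big\rangle}_{\text{Bias}_1}+\underbrace{\sum_t\Big\langle u,\frac{Lz_t+I_te_t}{\omega_t}-r_t-b^{(2)}_t\Big\rangle}_{\text{Bias}_2}.
\end{aligned}
$$

Only $\text{Bias}_1$ and Bonus contribute to the leading term. The key lemma, proved in Appendix B.2, says that the importance weight $1/\omega_t$ can be repaired by a correction that moves very slowly. The correction is used only in the analysis.

**Lemma 7.** We have $\max\{w_t,q_t\}\le2\bar q_t+F_t$ and $|w_t-q_t|\le4(\varepsilon\min\{w_t,q_t\}+F_t)$. Moreover, the vector
$$c_t=\frac{w_t-q_t}{\omega_t(q_t+4F_t+\gamma/\varepsilon)}$$
satisfies
$$|c_t|\le\frac1{\omega_t},\qquad\Big|q_t\Big(\frac1{\omega_t}+c_t\Big)-1\Big|\le\frac{5(\gamma+F_t)}{\omega_t},\qquad L|c_{t+1}-c_t|\le\frac{54(\gamma+F_t)}{\omega_t},$$
where the last bound requires $t$ and $t+1$ to lie in the same epoch.

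In particular,
$$q_t/\omega_t\le1+4\varepsilon+4F_t/\gamma.\tag{11}$$
Appendix B.2 also proves the following bounds, in which
$$H_t=\Big\langle1+\frac1{n\omega_t},\ L^2z_t^2+\xi_t^2+I_t\hat\sigma_t^2\Big\rangle.$$

**Lemma 8.** There are $O(n\iota)$ epochs. Except with probability $2\delta$,
$$\sum_tF_t=O\big(\sqrt{T/n}\big)=O(\gamma T/L),\qquad\sum_t\langle q_t,\tau^2\rangle=O(L^2n^2\iota^2),$$
$$\sum_t\big(\langle q_t,\hat\sigma_t^2\rangle+\langle w_t,\hat A_t^2\rangle+H_t\big)=O(L^2T).$$

We assume these bounds from now on.

**Bounding $\text{Bias}_1$.** A union bound over policies or trajectories would be too costly here. We instead take a union bound over sparse vectors of exponential tilts.

**Lemma 9.** Except with probability $\delta$, $\text{Bias}_1\le\Lambda/\beta+O(\mathcal E)$.

*Proof.* Let $M=\sum_t\xi_t^\circ/\omega_t$ and $S=\sum_ts_t$. Fix a vector $y$ with entries in $[0,\lambda]$. When $v$ is visited, the variable $\zeta=y_v\xi_t^\circ(v)/\omega_t(v)$ has conditional mean zero and $|\zeta|\le y_v/\lambda$. By (10), its conditional variance is at most $y_v^2s_t(v)$. We apply $e^\zeta\le1+\zeta+\frac12\zeta^2(1+|\zeta|)$, valid for $|\zeta|\le1$, one transition at a time. This gives
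$$\mathbb E\exp\sum_v\Big(y_vM(v)-\frac{y_v^2}2\Big(1+\frac{y_v}\lambda\Big)S(v)\Big)\le1.$$

Put $\beta_v=\beta\hat\rho(v)$, which is fixed after the warm-up. Let each $y_v$ range over $\{0,\beta_v,\dots,n^3\beta_v\}\cap[0,\lambda]$, and give $y$ the weight $n^{-4|\operatorname{supp}y|}$. The weights sum to at most $(1+1/n)^n\le e$. By Markov's inequality, except with probability $\delta$, all these vectors satisfy
$$\sum_{v:\,y_v>0}y_v\Big(M(v)-\frac{y_v}2\Big(1+\frac{y_v}\lambda\Big)S(v)-\frac{4\ln n}{y_v}\Big)\le\Lambda+1.\tag{12}$$

Let $Y(v)=M(v)-\Gamma_v(S(v))$, and take $y_v=0$ if $Y(v)\le0$. Otherwise let $p=\sqrt{\ln n/(nT+S(v))}\le\lambda$, so that the second term of $\Gamma_v(S(v))$ equals $9\ln n/p$.

- If $p\le\beta_v$, take $y_v=\beta_v$. The two terms subtracted in (12) are at most the two terms of $\Gamma_v(S(v))$.
- If $p>\beta_v$, take the largest multiple of $\beta_v$ that is at most $p$. It lies in the grid, since (9) and $\hat\rho\ge1/(2L)$ give $p/\beta_v\le2L^2\sqrt{\ln n}\le n^3$. As $p/2\le y_v\le p$, the subtracted terms total at most $pS(v)+8\ln n/p\le9\ln n/p$.

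In both cases the summand in (12) is at least $\beta_vY(v)$. Hence $\langle u,Y\rangle\le\langle\hat\rho,\max\{Y,0\}\rangle\le(\Lambda+1)/\beta$. Finally, $\text{Bias}_1=\langle u,Y\rangle+9L\sqrt{nT\ln n}$, and $1/\beta\le L\sqrt{nT}$. ∎

**Bounding $\text{Bias}_2$.** This is where the held losses telescope.

**Lemma 10.** Except with probability $\delta$, $\text{Bias}_2\le\lambda LnT$.

*Proof.* Let $Z_t=L(1/\omega_t+c_t)z_t+I_te_t/\omega_t$ and $B_t=(\gamma+F_t)/\omega_t$. Then
$$\frac{Lz_t+I_te_t}{\omega_t}-r_t=-Lc_tz_t+(\mathbb E_tZ_t-r_t)+(Z_t-\mathbb E_tZ_t).$$
We treat the three terms in order.

On an epoch $\{t_1,\dots,t_2\}$, summation by parts gives
$$-\sum_{t=t_1}^{t_2}c_tz_t=c_{t_1}m_{t_1}-c_{t_2}m_{t_2+1}+\sum_{t=t_1}^{t_2-1}(c_{t+1}-c_t)m_{t+1}.$$
Since $0\le m_t\le1$, Lemma 7 yields $-L\sum_tc_tz_t\le\sum_t(2Lo_t/\omega_t+54B_t)$.

For the second term,
$$\mathbb E_tZ_t-r_t=\Big(q_t\Big(\frac1{\omega_t}+c_t\Big)-1\Big)(\ell_t-m_t)+\Big(\frac{q_t}{\omega_t}-1\Big)e_t\mathbb I\{\tau\le1\}-e_t\mathbb I\{\tau>1\}.$$
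Lemma 7 gives $|q_t/\omega_t-1|\le4B_t+4\varepsilon$. So this term is at most $9B_t+4\varepsilon\tau+L\mathbb I\{\tau>1\}$.

For the third term, let $U$ contain one pair from each layer. Then $|\sum_{v\in U}Z_t(v)|\le3L/\gamma=1/\lambda$. At most one coordinate of $z_t$ is nonzero, and $\mathbb E_tz_t^2\le q_t/L$. Applying Cauchy–Schwarz to the part containing $e_t$, and then (11), we get
$$\lambda\,\mathbb E_t\Big(\sum_{v\in U}Z_t(v)\Big)^2\le10L\lambda\sum_{v\in U}\frac{q_t(v)}{\omega_t(v)^2}\le14\sum_{v\in U}B_t(v).$$
Apply Lemma 14 to each of the at most $n^L$ sets $U$. Except with probability $\delta$, all of them satisfy
$$\sum_{v\in U}\sum_t(Z_t-\mathbb E_tZ_t-14B_t)(v)\le\frac{L\ln n+\Lambda}\lambda=\lambda LnT.$$
The vector $u$ is a convex combination of indicators of such sets. Since $54+9+14\le100$, the bonus $b_t^{(2)}$ cancels all other terms. ∎

**Bounding Bonus.** The next lemma explains the factor $|A|-1$.

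**Lemma 11.** In every episode, $\langle\hat\rho,\hat\sigma_t^2\rangle\le\hat\Sigma/4$.

*Proof.* Let $W(x)$ be the variance of the remaining $m_t$-loss from $x$ under $(\bar P,\pi_t)$, and let $W(x,a)$ be this variance when the first action is $a$. Both are at most $(L-k(x))^2/4$. The law of total variance gives
$$W(x,a)=\bar\sigma_t^2(x,a)+\bar PW(x,a),\qquad W(x)\ge\min_aW(x,a).$$
By Lemmas 1 and 2(c), $\rho\,|(P-\bar P)W|\le\rho\tau L/4\le L/4$. By (3), $\langle\rho,PW\rangle\ge\sum_{x\ne x_0}\rho(x)W(x)$. Therefore
$$\langle\rho,\bar\sigma_t^2\rangle\le\sum_{x\neq x_L}\rho(x)\Big(\sum_aW(x,a)-W(x)\Big)+W(x_0)+\frac{Ln}4\le\frac{\Sigma(P)+L^2+Ln}4.$$
Also $\hat\rho\hat\sigma_t^2\le\rho\bar\sigma_t^2+5L/4$. So the total is at most $\Sigma(P)/4+2Ln\le\hat\Sigma/4$. ∎

**Lemma 12.** Except with probability $\delta$, $\text{Bonus}\le\beta\hat\Sigma T/8+O(\mathcal E)$.

*Proof.* We start with the linear part of $\Gamma_v$. Let $G_t=\langle w_t,\hat\rho s_t\rangle\in[0,L^3/\gamma]$. By (11) and Lemma 11,
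$$\mathbb E_tG_t\le(1+4\varepsilon+4F_t/\gamma)\hat\Sigma/4.$$
Use Lemma 8, the bound $\hat\Sigma\le5L^2n$, and Lemma 14 with $\kappa=1/L$. They give $\sum_tG_t\le\hat\Sigma T/4+O(LnT)$. Multiplying by $\frac\beta2(1+\beta/\lambda)$ and using $\beta^2\hat\Sigma T=8\Lambda$ and $\beta\le\lambda$, this part costs at most
$$\beta\hat\Sigma T/8+\Lambda/\lambda+O(\lambda LnT).$$

The square-root part costs at most $9\sqrt{\ln n}\sum_{t,v}w_ts_t/\sqrt{nT+S_t}$. Note that $\langle w_t^2,s_t\rangle\le H_t$ and $\langle w_t,s_t\rangle\le nH_t$. The terms with $S_t(v)>L^2nT$ therefore sum to $O(L\sqrt{nT})$. By Cauchy–Schwarz, the other terms sum to at most
$$\Big(\sum_tH_t\Big)^{1/2}\Big(\sum_{t,v:\,S_t(v)\le L^2nT}\frac{s_t(v)}{nT+S_t(v)}\Big)^{1/2}=O\Big(L\sqrt{nT\ln(1+L^2)}\Big).$$
So this part is $O(\mathcal E)$.

Finally, $w_t\le2q_t+4F_t$ and $\mathbb I\{\tau>1\}\le\tau^2$ give
$$\sum_t\langle w_t,b^{(2)}_t\rangle=O\Big(n\gamma T+Ln\sum_t(F_t+o_t)+\varepsilon\sum_t\langle q_t,\tau\rangle+L\sum_t\langle q_t,\tau^2\rangle\Big).$$
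This is $O(\mathcal E)$ by Lemma 8, (5), and $\sum_t\langle q_t,\tau\rangle\le(LT\sum_t\langle q_t,\tau^2\rangle)^{1/2}$. ∎

*Proof of Theorem 3.* Lemmas 16 and 17 in Appendix B.3 bound Error and Reg by $O(\mathcal E)$, except with probability $\delta$. The failure probabilities add up to $8\delta$. Together with Lemmas 9, 10 and 12,
$$R_T\le\frac\Lambda\beta+\frac{\beta\hat\Sigma T}8+O(\mathcal E)=\sqrt{\tfrac12\hat\Sigma T\Lambda}+O(\mathcal E).$$
Lemma 1 gives $\hat\Sigma\le\Sigma(P)+9Ln$, which completes the proof. ∎

## 5 Conclusion

We determined the leading constant of the high-probability minimax regret for adversarial MDPs with unknown transition. In the regime of Corollary 5, all of it comes from learning the transition, and one loss observation per episode suffices to attain it. We did not determine the constant for fixed $L$ or fixed $\delta$. It also remains open whether the constant is attainable for much smaller $T$ than (5) allows.

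## A Omitted Details for the Algorithm

### A.1 Warm-Up and Confidence Sets

*Proof of Lemma 1.* We use Theorem 5.1 of Rosenberg and Mansour (2019): with full information and losses in $[0,1]$, UC-O-REPS has regret $O\big(L|X|\sqrt{|A|K\ln(Kn/\delta')}\big)$ over $K$ episodes, with probability at least $1-2\delta'$. The artificial losses are known, so the theorem applies. Take $\delta'=\delta/(4n)$.

The regret of the run for $v$ is $\sum_t(\rho(v)-q_t(v))\ge0$. For large $C_0$ it is at most $K/(8L)$. By Azuma's inequality, the number of visits is within $K/(8L)$ of $\sum_tq_t(v)$, except with probability $2\delta'$. Hence $|f-\rho|\le1/(4L)$ for all pairs, which gives the bounds on $\hat\rho$.

If $\rho(v)\ge1/L$, then $N(v)\ge3K/(4L)\ge4L^2|X|\iota$, so $\tau(v)\le1$. Otherwise $\rho(v)\tau(v)\le1$ follows from $\tau\le L$. ∎

*Proof of Lemma 2.* The successive successors of a pair are independent draws from $P(\cdot|v)$. Bernstein's inequality and a union bound over triples and sample sizes give
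$$|P-\bar P|\le\sqrt{2P\iota/N}+\iota/N.$$
For unvisited pairs this holds trivially. Part (a) follows by AM–GM, and part (c) by summing over $x'$ with Cauchy–Schwarz.

For (b), take $\kappa=\varepsilon/(8L)$ in (a) and substitute $P\le\bar P+|P-\bar P|$. This gives
$$|P-\bar P|\le\frac\varepsilon{6L}\bar P+\frac{22L\iota}{\varepsilon N}.$$
Since $|P^\circ-P|\le1/N$, part (b) follows when $\alpha<2$. It is trivial when $\alpha=2$. ∎

### A.2 One Step of Mirror Descent

The Hessian of $\Psi$ at $w_t$ defines the norm
$$\|y\|_t^2=\sum_v\frac{y(v)^2}{w_t(v)(w_t(v)+1/n)}+\frac1{(n\iota)^2}\sum_{h\in\mathcal C}\frac{h(y)^2}{h(w_t)^2}.$$
Every form satisfies $|h(y)|\le n\iota\|y\|_t\,h(w_t)$, and hence $|y(v)|\le n\iota\|y\|_t\,w_t(v)$. So the dual norm of a function $g$ on pairs obeys
$$\|g\|_{t,*}^2\le\langle w_t(w_t+1/n),g^2\rangle\qquad\text{and}\qquad\|g\|_{t,*}\le n\iota\langle w_t,|g|\rangle.\tag{13}$$

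**Lemma 13.** We have $\langle w_t,|\hat A_t|+|\hat r_t|+b_t\rangle\le60Ln$ and $\|\tilde w_t-w_t\|_t\le8\eta\|g_t\|_{t,*}$. Every form $h\in\mathcal C$ satisfies $|h(\tilde w_t)/h(w_t)-1|\le\theta/L$.

*Proof.* The contributions of $\hat A_t$ and $\hat r_t$ are at most $L^2$ and $L+L^2$. The slope of $\Gamma_v$ is at most $6\lambda$ and $\langle w_t,s_t\rangle\le L^3/\gamma$, so $b_t^{(1)}$ contributes at most $2L^2$. The bonus $b_t^{(2)}$ contributes at most $101n+2Ln+2L^2$. These add up to at most $60Ln$.

Let $w_t+y$ lie on the segment from $w_t$ to $\tilde w_t$. By convexity and (6), $\eta\langle y,g_t\rangle+D_\Psi(w_t+y,w_t)\le0$. Suppose $n\iota\|y\|_t\le1$. Then no form more than doubles between $w_t$ and $w_t+y$, so the Hessian stays above a quarter of its initial value. Thus $D_\Psi(w_t+y,w_t)\ge\|y\|_t^2/8$, and $\|y\|_t\le8\eta\|g_t\|_{t,*}$. By (13) and (4),
$$n\iota\|y\|_t\le480\,\eta Ln^3\iota^2\le\theta/L<1.$$
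By continuity, the supposition holds on the whole segment. Both remaining claims follow. ∎

## B Omitted Details for the Analysis

### B.1 Auxiliary Lemmas

The first lemma is a standard form of Freedman's inequality.

**Lemma 14.** Let $Y_t$ be adapted, with $|Y_t|\le1/y$. With probability at least $1-\delta'$,
$$\sum_t(Y_t-\mathbb E_tY_t)\le y\sum_t\mathbb E_tY_t^2+\frac{\ln(1/\delta')}y.$$
If $Y_t\in[0,R]$ and $\kappa\in(0,1]$, each of the following holds with probability at least $1-\delta$:
$$\sum_tY_t\le(1+\kappa)\sum_t\mathbb E_tY_t+\frac{R\Lambda}\kappa,\qquad\sum_t\mathbb E_tY_t\le2\sum_tY_t+4R\Lambda.$$

*Proof.* The first claim follows from $e^\zeta\le1+\zeta+\zeta^2$ for $|\zeta|\le1$ and Markov's inequality. For the others, apply it to $Y_t$ with $y=\kappa/R$, and to $-Y_t$ with $y=1/(2R)$. ∎

Next, fix a policy and two transition functions $P^0,P^1$ with occupancy measures $q^0,q^1$. Let $q^1(v|x')$ be the probability of reaching $v$ from $x'$ under $P^1$. Switching from $P^1$ to $P^0$ one layer at a time gives
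$$q^1(v)-q^0(v)=\sum_{v',x'}q^0(v')\,(P^1-P^0)(x'|v')\,q^1(v|x').\tag{14}$$
This expansion is also the starting point of the key lemma of Jin et al. (2020a).

**Lemma 15.** Suppose $|P^1-P^0|\le\Delta^0:=\kappa P^0+\alpha^0$, where $\kappa L\le1/2$ and $\alpha^0\ge0$ is a function of pairs. Let $E(v)$ be the right side of (14) with $\Delta^0$ in place of $P^1-P^0$. Then
$$|q^1-q^0|\le E\le2\kappa Lq^0+2|X|\langle q^0,\alpha^0\rangle.$$

*Proof.* We have $E=0$ on layer $0$, and
$$E(x',a')=\pi(a'|x')\sum_v\big(E(v)P^1(x'|v)+q^0(v)\Delta^0(x'|v)\big),$$
where $v$ runs over the preceding layer.

Suppose $E\le((1+\kappa)^k-1)q^0+y_k$ on layer $k$, with $y_k\ge0$. Use $P^1\le P^0+\Delta^0$ on the first part, and propagate $y_k$ through $P^1$, which preserves its mass. The same form of bound then holds on layer $k+1$, with
$$\|y_{k+1}\|_1\le\|y_k\|_1+(1+\kappa)^k|X|\sum_{v:\,k(v)=k}q^0(v)\alpha^0(v).$$
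The claim follows from $(1+\kappa)^L\le1+2\kappa L\le2$. ∎

### B.2 Proof of the Key Lemma

*Proof of Lemma 7.* We drop the index $t$ and write $d=w-q$. Apply Lemma 15 with $P^0=\bar P$, $\Delta^0=\Delta$, and $P^1\in\{P^w,P\}$. It shows that $w$ and $q$ are both within $\varepsilon\bar q+F$ of $\bar q$; when $F=1$ this is trivial. It follows that $\varepsilon\bar q+F\le2(\varepsilon\min\{w,q\}+F)$. This proves the first two claims, and also $|c|\le1/\omega$.

A direct computation gives
$$q\Big(\frac1\omega+c\Big)-1=-\frac\gamma\omega-\frac d\omega\cdot\frac{4F+\gamma/\varepsilon}{q+4F+\gamma/\varepsilon}.$$
Since $|d|\le4(\varepsilon q+F)$, its absolute value is at most $(5\gamma+16\varepsilon F+4F)/\omega\le5(\gamma+F)/\omega$.

For the last claim, let primes denote episode $t+1$. By Lemma 13, every form changes by a factor in $1\pm\theta/L$, and so do $w(v)$ and $w(x)$. The quantities $\pi(a|x)$, $P^w(x'|v)$ and $\Delta\pm(P^w-\bar P)$ are ratios of two of these. Each therefore changes by a factor in $e^{\pm2.01\theta/L}$. This has two consequences.

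- We have $|P^{w'}-P^w|\le1.5\,\theta\Delta$.
- Any product of at most $2L$ policy and transition probabilities changes by a factor in $1\pm5\theta$. Hence so do $q$, $\bar q$, $F$, and the products $q^0(v')q^1(v|x')$ in (14).

By (14), each of $w-\bar q$ and $q-\bar q$ changes by at most $(5+1.05\cdot1.5)\theta E\le7\theta E$, for the corresponding majorant $E$. If $F<1$, Lemma 15 then gives
$$|d'-d|\le14\theta(\varepsilon\bar q+F)\le28\theta(\varepsilon q+F).$$
If $F=1$, the same bound holds because $w$ and $q$ each change by at most $5\theta$.

The denominator $Q=\omega(q+4F+\gamma/\varepsilon)$ satisfies $|Q/Q'-1|\le6\theta$. Therefore
$$|c'-c|\le\frac{1.06\,|d'-d|+6\theta|d|}Q\le\frac{54\theta(\varepsilon q+F)}Q.$$
Multiplying by $L$ and using $L\theta=\gamma/\varepsilon$ gives at most $54(\gamma+F)/\omega$. ∎

*Proof of Lemma 8.* Each pair ends at most $1+\log_2T$ epochs, so there are $O(n\iota)$ epochs. A pair visited $\nu\le N$ times in an epoch has $\nu/N\le\log_2(1+\nu/N)$. Hence the sum of $1/N$ over all visits is at most $n(1+\log_2T)$. Lemma 14 gives $\sum_t\langle q_t,1/N\rangle=O(n\iota)$. The bound on $\sum_t\langle q_t,\tau^2\rangle$ follows.

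Next, apply Lemma 15 with $P^0=P$ and $P^1=\bar P$, using Lemma 2(a) with $\kappa=1/(2L)$. This gives $\bar q_t\le2q_t+8L|X|\iota\langle q_t,1/N\rangle$. Since $\alpha\le2$, we get $F_t=O(L|X|\iota/\varepsilon)\langle q_t,1/N\rangle$. Thus $\sum_tF_t=O(L^2n^6\iota^4)$, which is $O(\sqrt{T/n})$ by (5).

By Lemma 7 and (8), both $\langle q_t,\hat\sigma_t^2\rangle$ and $\langle w_t,\hat A_t^2\rangle$ are $O(L^2+nL^2F_t)$, so they sum to $O(L^2T)$.

By (10), each of $L^2z_t^2$, $\xi_t^2$ and $I_t\hat\sigma_t^2$ has conditional mean at most $q_t\hat\sigma_t^2$. With (11), this gives
$$\mathbb E_tH_t\le3\langle q_t,\hat\sigma_t^2\rangle+3L^2(2+4F_t/\gamma),$$
which sums to $O(L^2T)$. Since $H_t=O(L^3\sqrt T)$, a second use of Lemma 14 finishes the proof. ∎

### B.3 Bounding Error and Reg

**Lemma 16.** Except with probability $\delta$, $\text{Error}\le O(\mathcal E)$.

*Proof.* Let $Y_t=\langle w_t,\hat r_t\rangle$. By (10) and (11),
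$$\langle q_t,r_t\rangle-\mathbb E_tY_t=\Big\langle\frac{\gamma q_t}{\omega_t},\ell_t-m_t+e_t\mathbb I\{\tau\le1\}\Big\rangle+\langle q_t,e_t\mathbb I\{\tau>1\}\rangle\le8n(\gamma+F_t)+\langle q_t,\tau^2\rangle.$$
By Lemma 8, this sums to $O(\mathcal E)$.

Now write $Y_t=\langle w_t/\omega_t,Lz_t+I_te_t\rangle+\langle w_t/\omega_t,\xi_t^\circ\rangle$. The first part is at most $2L$ in absolute value. The second is a sum of martingale differences along the trajectory, with second moment at most $\langle q_t,\hat\sigma_t^2\rangle$. Hence $\sum_t\mathbb E_tY_t^2=O(L^2T)$. Since $|Y_t|\le2L^2\le1/\lambda$, Lemma 14 gives
$$\sum_t(\mathbb E_tY_t-Y_t)\le O(\lambda L^2T+\Lambda/\lambda)=O(\mathcal E).\qquad∎$$

**Lemma 17.** On the events above, $\text{Reg}\le O(\mathcal E)$.

*Proof.* Under $P^\circ$ and the uniform policy, every pair has probability at least $1/(nT)$. By Lemma 2(b), every form of every epoch is therefore at least $1/(n^2T^3)$ at $u$. Every form is at most $4$ on $\Omega$. So $\phi(u)-\min\phi=O(1/\iota)$.

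The optimality condition for (6) and Lemma 13 give
$$\langle w_t-u,g_t\rangle\le\frac{D_\Psi(u,w_t)-D_\Psi(u,\tilde w_t)}\eta+8\eta\|g_t\|_{t,*}^2.$$
At a change of epoch, the optimality condition for (7) gives
$$D_{\psi+\phi^{\rm new}}(u,w_{t+1})\le D_\psi(u,\tilde w_t)+\phi^{\rm new}(u)-\min\phi^{\rm new}\le D_\Psi(u,\tilde w_t)+O(1/\iota).$$
Also $D_\Psi(u,w_1)\le\Psi(u)-\min\Psi=O(n\ln L)$. With $O(n\iota)$ epochs, the divergences contribute $O(n\ln L/\eta)=O(\mathcal E)$ in total.

By (13) and Lemma 13,
$$\|g_t\|_{t,*}^2=O\big(\langle w_t,\hat A_t^2\rangle+H_t+Ln^3\iota^2\langle w_t,b_t\rangle\big).$$
By Lemma 8, the first two terms contribute $O(\eta L^2T)=O(L\sqrt{nT})$. Lemma 12 gives $\text{Bonus}=O(L\iota\sqrt{nT})$, so the third contributes $O(Ln^4\iota^3)$. This is $O(\mathcal E)$ by (5). ∎

## C Omitted Details for the Lower Bounds

*Proof of Theorem 4.* In each layer $0<k<L$, mark one state good, one bad, and $d_k$ others live. The state $x_0$ is also live, and any unmarked states are unreachable. The loss is $0$ at good states, $1$ at bad states, and $1/2$ at live states. Good states lead to good states and bad states to bad states, until $x_L$ is reached.

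For $k\le L-2$, let $d_{k+1}$ of the $|A|d_k$ live pairs of layer $k$ lead deterministically to the distinct live states of the next layer. Call the other live pairs of that layer *arms*. An arm $i$ in layer $k$ has scale $h_i=L-1-k$, so $\sum_ih_i^2=\Sigma'$. Under $P_0$, each arm leads to the good or the bad state with equal probability. Every policy then has expected loss $L/2$.

An episode uses at most one arm. So there is an arm $i$ whose number of visits $N_i$ satisfies $\mathbb E_0N_i\le\bar N:=Th_i^2/\Sigma'$. Set
$$\mu=(1-2\kappa)\sqrt{\Sigma'\Lambda/(2T)},\qquad p=\mu/h_i.$$
Let $P_i$ raise the probability that arm $i$ leads to the good state to $1/2+p$. Under $P_i$, the regret is exactly $\mu\sum_t(1-q_t(i))$. The probability $q_t(i)$ is the same function of $\pi_t$ under both transitions.

For large $C_\kappa$, $p$ is small. Under $P_0$, each visit to $i$ adds to the log-likelihood ratio $\ln(d\Pr_0/d\Pr_i)$ an independent term with mean $-\frac12\ln(1-4p^2)\le2(1+\kappa)p^2$ and variance at most $5p^2$. Note that $2p^2\bar N=(1-2\kappa)^2\Lambda$. So the first $\lfloor(1+\kappa)\bar N\rfloor$ terms have total mean at most $(1-\kappa)\Lambda$ and total variance at most $3\Lambda$. Under $P_0$ we have three bounds.

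- By Markov's inequality, $N_i\le(1+\kappa)\bar N$ with probability at least $\kappa/2$.
- By Markov's inequality, $\sum_tq_t(i)>\kappa T$ with probability at most $L^2/(\kappa\Sigma')$.
- By Kolmogorov's inequality, some partial sum of those first terms exceeds $(1-\kappa/2)\Lambda$ with probability at most $12/(\kappa^2\Lambda)$.

Hence, for large $C_\kappa$, there is an event of $P_0$-probability at least $\kappa/4$ on which $\sum_tq_t(i)\le\kappa T$ and the log-likelihood ratio is at most $(1-\kappa/2)\Lambda$. Under $P_i$, this event has probability at least $\frac\kappa4e^{\kappa\Lambda/2}\delta>\delta$. On it, $R_T\ge(1-\kappa)\mu T\ge(1-3\kappa)\sqrt{\Sigma'T\Lambda/2}$. ∎

*Proof of Corollary 5.* In this regime $\mathcal E=o(L\sqrt{nT\Lambda})$, and $|A|-1\ge|A|/2$. It remains to compare $\Sigma(P)$ with $\Sigma'$. Let $j=\lceil\log_2|X|\rceil=o(L)$.

For the class of all layered MDPs, $\Sigma(P)\le(|A|-1)|X|L^2$. For the lower bound, put three states in each middle layer. Use the remaining states to fill an $|A|$-ary tree of live states, level by level, within layers $0,\dots,j$. These layers then contain at least $(|A|-1)(|X|-3L)$ arms, each of scale at least $L-1-j$. So $\Sigma'\ge(1-o(1))(|A|-1)|X|L^2$.

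For middle layers of equal size $B$, we have $\Sigma(P)\le(|A|-1)B\sum_{k<L}(L-k)^2$. Also $d_k=B-2$ for $k\ge j$, so $\Sigma'\ge(|A|-1)(B-2)\sum_{k=j}^{L-2}(L-1-k)^2$. Both bounds equal $(1+o(1))(|A|-1)|X|L^2/3$.

In both cases, the hypotheses of Theorem 4 eventually hold for every fixed $\kappa$. ∎

*Proof of Proposition 6.* Let $X'$ be the set of middle states, with $B$ in each layer, and let every transition be uniform. Give each $x\in X'$ an independent, uniformly random special action. Losses are independent Bernoulli variables, with mean $1/2-\mu$ at special actions and $1/2$ elsewhere. Here
$$M'=16M/|X'|,\qquad\mu=\tfrac1{16}\sqrt{|A|/M'}.$$

At least half the states in $X'$ receive at most $2M/|X'|$ observations in expectation. Fix such a state $x$. It receives more than $M'$ observations with probability at most $1/8$. Guess its special action by sampling from $\frac1T\sum_t\pi_t(\cdot|x)$.

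Consider the learner that stops and guesses arbitrarily just before exceeding $M'$ observations at $x$. Compare with the instance in which $x$ has no special action. Each observation of the special action contributes at most $4\mu^2$ to the relative entropy. By Pinsker's and Jensen's inequalities, the stopped learner guesses correctly with probability at most $1/|A|+\sqrt{2\mu^2M'/|A|}\le5/8$. So the original guess is wrong with probability at least $1/4$.

Each middle state is visited with probability $1/B$. The expected regret against the policy of special actions is therefore at least
$$\frac{|X'|}2\cdot\frac{\mu T}{4B}=\Omega\big(LT\sqrt{n/M}\big).\qquad∎$$
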